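# Center-of-Gravity Methods for Non-Smooth Non-Convex Constrained Sparse Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a smooth stochastic loss plus a non-smooth non-convex regularizer $g$ plus a convex function $h$, typically a constraint. Metel and Takeda reach an $\epsilon$-accurate point with $O(\epsilon^{-5})$ gradient calls and $O(\epsilon^{-3})$ proximal operations on each of $g$ and $h$. Under their assumptions and for their criterion, we reduce the operations on $h$ to $O(\min\{d,\epsilon^{-1}\}\epsilon^{-2})$ in dimension $d$. The gradient calls fall at the same time to $O(\epsilon^{-4})$, or $O(n+\sqrt n\,\epsilon^{-2})$ for finite sums, and the count for $g$ is unchanged. The gradient bounds and the bound $O(d\epsilon^{-2})$ hold even for discontinuous regularizers. We also prove that every randomized algorithm needs $\tilde\Omega(\epsilon^{-2})$ operations on $h$ in polylogarithmic dimension. The exponent $2$ is therefore optimal among bounds that are polynomial in $d$.

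## 1 Introduction

The subject of this paper is the problem
$$\min_{w\in\mathbb R^d}\ \Phi(w):=f(w)+g(w)+h(w),\tag{1}$$
in which $f$ is smooth, $g$ need be neither smooth nor convex, and $h$ is proper, closed and convex. The last two terms are accessed through separate proximal operators. The loss is either an expectation or a finite sum,
$$f(w)=\mathbb E_\xi[F(w,\xi)]\qquad\text{or}\qquad f(w)=\frac1n\sum_{j=1}^nf_j(w).$$

The two proximal operators can differ greatly in cost. For SCAD, MCP or the capped $l_1$ norm, the operator of $g$ is a thresholding rule. When $h$ is an indicator function, its operator is a projection, which may be a large optimization problem.

*Sparse portfolio selection with a risk limit:* Let $g$ penalize the number of positions among $d$ assets, and let $h$ bound the conditional value-at-risk over a large set of scenarios. Thresholding takes $O(d)$ operations, whereas each projection is a quadratic program involving every scenario.

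**Related work:** Metel and Takeda [1] gave the first non-asymptotic results for (1). Like Liu et al. [2], they replace $g$ by its Moreau envelope. This forces steps of size $O(\epsilon)$, each with a new mini-batch and a new projection. The exponent $3$ recurs in later smoothing and splitting methods [3, 4]. We know of no published improvement of it, for either operator, when $g$ is an arbitrary Lipschitz function. For $h=0$, Xu et al. [5] obtained $O(\epsilon^{-4})$ and $O(n+\sqrt n\,\epsilon^{-2})$ gradient calls, but applying their method to (1) requires the proximal operator of $g+h$. The rate $\epsilon^{-4}$ is optimal [6].

For $g=0$, Hamaguchi et al. [7] proved that deterministic algorithms need $\Omega(\epsilon^{-2})$ projections. Their instance has dimension of order $\epsilon^{-2}$, so it does not exclude a bound such as $O(d\log(1/\epsilon))$. Low-dimensional lower bounds have recently been found for gradient oracles [8]. Deng et al. [9] use a single projection, but they also query the constraint function.

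Our method descends from the center-of-gravity method of Levin and Newman; see [10]. Cutting planes have been applied to non-convex problems under higher-order smoothness [11] and for Goldstein stationarity [12]. Our surrogate for $h$ is a log-Laplace transform, as in the entropic barrier [13], and Gribonval [14] observed that posterior means are proximal maps. The savings in gradient calls come from known tools, namely gradient sliding [15] and the recursive estimator of [16, 17]. The new part of the work concerns $h$.

**Our contributions:**

- We run the proximal iteration on a surrogate of $h$, and call the true operator only to test for stationarity. Each failed test lowers a potential by $\Omega(\epsilon^2/d)$, however small the step size and however irregular $g$ is. This gives the bounds in Table 1.
- The bound $O(d\epsilon^{-2})$ needs no Lipschitz assumption on $g$, so it covers $l_0$ and $l_p$ penalties and cardinality constraints. For Lipschitz $g$, reducing the constraint violation to $\rho$ adds only $O(d\log(1/\rho))$ operations on $h$.
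- We prove that the exponent of $\epsilon$ is optimal, and that the exponent of $d$ is optimal for deterministic algorithms. These are separate bounds; we do not prove that the product $d\epsilon^{-2}$ is necessary.

**Table 1:** Complexities for Lipschitz $g$. Our proximal counts are in expectation.

| Algorithm | Reference | Finite-sum | Gradient calls | Operations on $g$ | Operations on $h$ |
|---|---|---|---|---|---|
| MBCGA | Corollary 6 | no | $O(\epsilon^{-4})$ | $O(\epsilon^{-3})$ | $O(\min\{d,\epsilon^{-1}\}\epsilon^{-2})$ |
| VRCGA | Corollary 8 | yes | $O(n+\sqrt n\,\epsilon^{-2})$ | $O(\epsilon^{-3})$ | $O(\min\{d,\epsilon^{-1}\}\epsilon^{-2})$ |
| MBSPA | [1, Corollary 6] | no | $O(\epsilon^{-5})$ | $O(\epsilon^{-3})$ | $O(\epsilon^{-3})$ |
| VRSPA | [1, Corollary 9] | yes | $O(n^{2/3}\epsilon^{-3})$ | $O(\epsilon^{-3})$ | $O(\epsilon^{-3})$ |

## 2 Background

All norms are Euclidean. The function $f$, and each $f_j$ in the finite-sum case, is $L$-smooth, meaning that its gradient is $L$-Lipschitz. In the general stochastic case, $\nabla F(w,\xi)$ is unbiased and $\mathbb E\|\nabla F(w,\xi)-\nabla f(w)\|^2\le\sigma^2$.

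The regularizer $g$ is proper and lower semicontinuous, and $\partial g$ is its limiting subdifferential. Its Moreau envelope is
$$e_\lambda g(w):=\inf_x\Big\{g(x)+\frac1{2\lambda}\|x-w\|^2\Big\}.$$
We assume that the set $\operatorname{prox}_{\lambda g}(w)$ of minimizers is nonempty. The convex conjugate of $h$ is $h^*$.

We are given $w^1$ with $\Phi(w^1)<\infty$, and write $\Delta:=\Phi(w^1)-\inf\Phi$. After adding a constant to $h$ we may assume $h(w^1)=0$. No function values are used by our algorithms.

We use the subdifferential mapping of [1] with unit step, as in the complexity results of that paper:
$$\mathcal P(w,s):=w-\operatorname{prox}_h(w-s),\qquad \mathcal G(w):=\{\mathcal P(w,\nabla f(w)+u):u\in\partial g(w)\}.$$
A random point $\bar w$ is *$\epsilon$-accurate* if $\mathbb E[\operatorname{dist}(0,\mathcal G(\bar w))]\le\epsilon$. Both $\operatorname{prox}_h$ and $I-\operatorname{prox}_h$ are nonexpansive, so
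$$\|\mathcal P(w,s)-\mathcal P(w',s')\|\le\|w-w'\|+\|s-s'\|.\tag{2}$$

We need two facts about log-concave distributions.

- **Brascamp–Lieb inequality [18].** If $V-\frac c2\|\cdot\|^2$ is convex for some $c>0$, the density proportional to $e^{-V}$ has covariance at most $I/c$.
- **Grünbaum's inequality [19, Lemma 5.12].** Under a log-concave density, every closed half-space containing the mean has probability at least $1/e$.

## 3 Auxiliary functions of $\Phi(w)$

Fix $\eta>0$ and $0<\lambda\le1/(1+L)$, and put
$$\gamma:=\frac1{2L+1/\lambda},\qquad\mu:=\frac{\eta^2}{12d}.$$
Then $\lambda/3\le\gamma\le\lambda\le1$ and $\gamma\le1/(3L)$.

A *model* is a function $\chi\le h^*$ that is the maximum of finitely many affine functions. The initial model is $\chi(v)=\langle w^1,v\rangle$. For a model $\chi$, define
$$m_\chi(z):=\mu\log\mathbb E_{v\sim\mathcal N(0,(\mu/\gamma)I)}\exp\Big(\frac{\langle v,z\rangle-\chi(v)}\mu\Big),\qquad h_\chi(w):=\sup_z\Big\{m_\chi(z)-\frac{\|z-w\|^2}{2\gamma}\Big\}.$$
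The gradient $\bar v_\chi(z):=\nabla m_\chi(z)$ is the center of gravity of the density
$$\pi(v)\ \propto\ \exp\Big(-\frac{\chi(v)+\frac\gamma2\|v\|^2-\langle v,z\rangle}{\mu}\Big).\tag{3}$$
The function $h_\chi$ is our surrogate for $h$. Part (a) below says that its proximal operator is $z\mapsto z-\gamma\bar v_\chi(z)$.

**Property 1.** *Let $\chi$ be a model.*

*(a) If $\hat w=z-\gamma\bar v_\chi(z)$, then for all $w$,*
$$h_\chi(w)+\frac{\|w-z\|^2}{2\gamma}\ge m_\chi(z)+\frac{\|w-\hat w\|^2}{2\gamma},$$
*with equality at $w=\hat w$.*

*(b) If $\chi'\ge\chi$, then $h_{\chi'}\le h_\chi$. For the initial model, $h_\chi(w^1)=0$.*

*(c) If the slopes of $\chi$ lie within distance $D$ of $w^1$, then for every $\theta\in(0,1]$,*
$$h_\chi\ge h-\theta D\sqrt{d\mu/\gamma}-d\mu\log(1/\theta).$$

The next lemma is the main tool. One call to $\operatorname{prox}_h$ either confirms the multiplier proposed by the surrogate, or lowers $m_\chi$ by an amount that does not vanish with $\gamma$.

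**Lemma 2.** *Let $\|\tilde v-\bar v_\chi(z)\|\le\eta/4$, and set*
$$\tilde w=z-\gamma\tilde v,\qquad y=\operatorname{prox}_h(\tilde w+\tilde v),\qquad p=\tilde w-y.$$
*If $\|p\|>\eta$, then*
$$\chi'(v):=\max\{\chi(v),\ \chi(\tilde v+p)+\langle y,v-\tilde v-p\rangle\}\tag{4}$$
*is a model, and*
$$m_\chi(z)-m_{\chi'}(z)\ge\max\Big\{\frac{\eta^2}{36d},\ \frac{\gamma\|p\|^2}{48}\Big\}.$$

Both results are proved in Sections A and B of the supplementary material.

## 4 Mini-batch center-of-gravity algorithm

The algorithm holds a gradient estimate fixed while it alternates between $g$ and the surrogate. It calls $\operatorname{prox}_h$ only when this alternation stalls.

> **Algorithm 1: Mini-batch center-of-gravity algorithm (MBCGA)**
>
> **Input:** $w^1$, $N$, $\eta$, $\lambda$. Set $x=w^1$, $\chi(v)=\langle w^1,v\rangle$ and $M=\max\{1,\lceil\sigma^2/\eta^2\rceil\}$.
>
> **For** $k=1,\dots,N$:
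>
> 1. Set $G^k=\frac1M\sum_{j=1}^M\nabla F(w^k,\xi^k_j)$ with fresh samples.
> 2. Set $z=\gamma(x/\lambda+2Lw^k-G^k)$. Compute $\tilde v$ with $\|\tilde v-\bar v_\chi(z)\|\le\eta/4$, and set $\tilde w=z-\gamma\tilde v$.
> 3. Compute $x^+\in\operatorname{prox}_{(\lambda/2)g}((x+\tilde w)/2)$. If $\|x^+-x\|>\lambda\eta$, set $x=x^+$ and return to step 2. This is a *move*.
> 4. Compute $y=\operatorname{prox}_h(\tilde w+\tilde v)$. If $\|\tilde w-y\|>\eta$, replace $\chi$ by (4) and return to step 2. This is a *cut*.
> 5. Set $w^{k+1}=\tilde w$ and $\bar w^k=x^+$.
>
> **Output:** $\bar w^R$, with $R$ uniform on $\{1,\dots,N\}$.

Step 2 involves only the explicit density (3), so it makes no call to $f$, $g$ or $h$. We assume that its accuracy is met, which quadrature can always ensure. Alternatively, (3) is log-concave with total variance at most $\eta^2/(12\gamma)$. Polynomial-time sampling [19] therefore meets the accuracy with high probability from $\tilde O(1/\gamma)$ samples. Our bounds count oracle calls and do not include this arithmetic.

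### 4.1 Convergence analysis

Write $e_k:=G^k-\nabla f(w^k)$, and let $\tilde\Delta$ be any finite number with
$$\tilde\Delta\ge\Phi(w^1)-\inf(f+e_{2\lambda}g+h)+\eta^2\log(2/\gamma).\tag{5}$$
The next two results hold on every sample path, however the vectors $G^k$ are chosen. Their proofs are in Sections C and D.

**Lemma 3.** *Every iteration terminates. Let*
$$B:=\tilde\Delta+\frac3{2L}\sum_{k=1}^N\|e_k\|^2+\frac{N\eta^2}{50L}.$$

*(a) We have $\sum_{k=1}^N\|w^{k+1}-w^k\|^2\le8B/L$.*

*(b) There are at most $8B/(\lambda\eta^2)$ moves and at most $288B\min\{d,1/\lambda\}/\eta^2$ cuts.*

*(c) For each $k$, $\operatorname{dist}(w^{k+1},\operatorname{dom}h)\le\lambda\eta/4$ and $\|\bar w^k-w^{k+1}\|\le2\lambda\eta+2\sqrt{\lambda B}$.*

**Property 4.** *For each $k$,*
$$\operatorname{dist}(0,\mathcal G(\bar w^k))\le3\eta+\|e_k\|+3L\|w^{k+1}-w^k\|+(1+L)\|\bar w^k-w^{k+1}\|.$$
*If $g$ is $l$-Lipschitz, then $\|\bar w^k-w^{k+1}\|\le\lambda(l+\eta)$.*

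**Theorem 5.** *Let $N\ge L\tilde\Delta/\eta^2$. For MBCGA, and more generally for any version of step 1 satisfying*
$$\mathbb E\sum_{k=1}^N\|e_k\|^2\le N\eta^2,\tag{6}$$
*we have*
$$\mathbb E[\operatorname{dist}(0,\mathcal G(\bar w^R))]\le19\eta+(1+L)\,\mathbb E\|\bar w^R-w^{R+1}\|.$$
*The expected numbers of proximal operations on $h$ and on $g$ are at most*
$$N+\frac{864N}L\min\Big\{d,\frac1\lambda\Big\}\qquad\text{and}\qquad N+\frac{888N}{\lambda L},$$
*respectively.*

*Proof.* MBCGA satisfies (6) because $\mathbb E\|e_k\|^2\le\sigma^2/M$. By (6) and the choice of $N$,
$$\mathbb EB\le3N\eta^2/L.\tag{7}$$
Lemma 3(a) then gives $L^2\,\mathbb E\|w^{R+1}-w^R\|^2\le24\eta^2$. Take expectations in Property 4, and use Jensen's inequality and $4+3\sqrt{24}\le19$. This proves the first claim.

Each iteration and each cut uses one operation on $h$. Each iteration, cut and move uses one operation on $g$. The counts follow from Lemma 3(b) and (7). ∎

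In the next result, $\epsilon\le1$. The hidden constants depend only on $L$, $\sigma$ and the quantities named in each part, and not on $d$.

**Corollary 6.** *With suitable parameters, MBCGA returns an $\epsilon$-accurate point at the following expected cost.*

*(a) Let $g$ be $l$-Lipschitz and $\Delta<\infty$. The cost is $O(\epsilon^{-4})$ gradient calls, $O(\epsilon^{-3})$ operations on $g$, and $O(\min\{d,\epsilon^{-1}\}\epsilon^{-2})$ operations on $h$.*

*(b) Under the same assumptions, let $0<\rho\le\epsilon$ and $T_\rho=\epsilon^{-2}+\log(1/\rho)$. The output can also be guaranteed to lie within $\rho$ of $\operatorname{dom}h$. The three costs are then $O(\epsilon^{-2}T_\rho)$, $O(T_\rho/\rho)$ and $O(\min\{d,\rho^{-1}\}T_\rho)$.*

*(c) Let $g$ be arbitrary, with $\Delta':=\Phi(w^1)-\inf g-\inf(f+h)<\infty$. The three costs are $O(\epsilon^{-4})$, $O(\epsilon^{-4})$ and $O(\min\{d,\epsilon^{-2}\}\epsilon^{-2})$.*

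*Proof.* Take $\eta=\epsilon/20$ and $N=\lceil L\tilde\Delta/\eta^2\rceil$. The number of gradient calls is $NM$.

For (b), take
$$\lambda=\frac{\min\{\eta,\rho\}}{(1+L)(l+2\eta)}.$$
Lipschitz continuity gives $e_{2\lambda}g\ge g-l^2\lambda$. Hence $\tilde\Delta=\Delta+l^2\lambda+\eta^2\log(6/\lambda)$ satisfies (5), and $N=O(T_\rho)$. By Property 4, the last term of the accuracy bound in Theorem 5 is at most $\eta$. By Property 4 and Lemma 3(c), $\operatorname{dist}(\bar w^R,\operatorname{dom}h)\le\lambda(l+2\eta)\le\rho$. Theorem 5 gives the counts. Part (a) is the case $\rho=\epsilon$.

For (c), take $\lambda=c\eta^2$ and $\tilde\Delta=\Delta'+\eta^2\log(6/\lambda)$. Lemma 3(c) and (7) give
$$\mathbb E\|\bar w^R-w^{R+1}\|\le2\lambda\eta+2\sqrt{3\lambda(\tilde\Delta+\eta^2/L)}.$$
This is at most $\eta/(1+L)$ when $c$ is small enough in terms of $L$ and $\Delta'$. Since $N=O(\epsilon^{-2})$, Theorem 5 finishes the proof. ∎

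## 5 Variance reduced center-of-gravity algorithm for finite-sum problems

For finite sums only the gradient estimate changes. We use the estimator of [16, 17].

> **Algorithm 2: Variance reduced center-of-gravity algorithm (VRCGA)**
>
> Let $q=\lceil\sqrt n\rceil$ and $b=24q$. Run Algorithm 1 with the following step 1.
>
> If $q$ divides $k-1$, set $G^k=\nabla f(w^k)$. Otherwise draw a list $I$ of $b$ independent uniform indices and set
> $$G^k=G^{k-1}+\frac1b\sum_{j\in I}\big(\nabla f_j(w^k)-\nabla f_j(w^{k-1})\big).$$

### 5.1 Convergence analysis

The following lemma is proved in Section E.

**Lemma 7.** *If $N\ge L\tilde\Delta/\eta^2$, then VRCGA satisfies (6).*

**Corollary 8.** *Corollary 6 holds for VRCGA with the same proximal counts. The number of gradient calls is $O(n+\sqrt n\,\epsilon^{-2})$ in parts (a) and (c), and $O(n+\sqrt n\,T_\rho)$ in part (b).*

*Proof.* By Lemma 7, the proofs of Theorem 5 and Corollary 6 apply. The number of gradient calls is at most $n\lceil N/q\rceil+2bN=O(n+\sqrt nN)$. ∎

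## 6 Lower bounds

In this section the algorithm is given $f$ and $g$ in full. It learns about $h$ only by evaluating $\operatorname{prox}_{th}$, at points and step sizes $t>0$ of its choice. The proofs are in Sections F and G.

**Theorem 9.** *For every sufficiently small $\epsilon$, there are a dimension $d=O(\log^4(1/\epsilon))$, a $1$-Lipschitz function $g$, and a finite family of convex functions $h$ with the following properties.*

- *With $f(w)=-\frac12\|w\|^2$ and $w^1=0$, every instance has $\Delta\le1$.*
- *Any randomized algorithm that is $\epsilon$-accurate on every instance makes $\Omega(\epsilon^{-2}/\log^2(1/\epsilon))$ expected operations on $h$ on some instance.*

Thus no bound of the form $\operatorname{poly}(d)\,\epsilon^{-2+c}$ with $c>0$ is possible.

**Property 10.** *Let $d\ge10$ be even and $\epsilon>0$. There are a linear $f$ and a convex $\epsilon d$-Lipschitz $g$ with the following property. Every deterministic algorithm making at most $(d-10)/8$ operations on $h$ fails to be $\epsilon$-accurate for some subspace indicator $h$ with $\Delta\le\epsilon^2$.*

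On these instances, Theorem 5 with $L=1$ and $\lambda$ of order $d^{-2}$ gives $O(d\log d)$ operations on $h$.

## 7 Conclusion

The small steps imposed by a non-convex regularizer do not each require a projection or a new mini-batch. A surrogate refined by center-of-gravity cuts reaches an $\epsilon$-accurate point with $O(d\epsilon^{-2})$ operations on $h$, at the gradient complexity known for the unconstrained problem. The exponent of $\epsilon$ is optimal among bounds polynomial in $d$.

For Lipschitz $g$, the count for $h$ improves on [1] when $d=o(1/\epsilon)$ and has the same order otherwise. The count for $g$ remains $O(\epsilon^{-3})$. We leave open whether the full product $d\epsilon^{-2}$ is necessary, and whether a cheaper surrogate can achieve it.

## References

[1] M. R. Metel and A. Takeda. Stochastic proximal methods for non-smooth non-convex constrained sparse optimization. arXiv:1905.10188, 2019.

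[2] T. Liu, T. K. Pong and A. Takeda. A successive difference-of-convex approximation method for a class of nonconvex nonsmooth optimization problems. *Math. Program.*, 2019.

[3] A. Böhm and S. J. Wright. Variable smoothing for weakly convex composite functions. *J. Optim. Theory Appl.*, 2021.

[4] A. Yurtsever, V. Mangalick and S. Sra. Three operator splitting with a nonconvex loss function. *ICML*, 2021.

[5] Y. Xu, R. Jin and T. Yang. Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems. *NeurIPS*, 2019.

[6] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[7] H. Hamaguchi, N. Marumo and A. Takeda. The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206, 2026.

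[8] Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.

[9] Y. Deng, M. M. Kalan, E. J. Neugut and M. Mahdavi. Constrained nonconvex stochastic optimization with one projection. arXiv:2609.34099, 2026.

[10] D. Bertsimas and S. Vempala. Solving convex programs by random walks. *J. ACM*, 2004.

[11] O. Hinder. Cutting plane methods can be extended into nonconvex optimization. *COLT*, 2018.

[12] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *NeurIPS*, 2022.

[13] S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.

[14] R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.*, 2011.

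[15] G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.

[16] L. M. Nguyen, J. Liu, K. Scheinberg and M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

[17] C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[18] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[19] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.

[20] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[21] P. Hubáček and E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. *SODA*, 2017.

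[22] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

---

# Supplementary Material

## A Proof of Property 1

The Hessian of $m_\chi$ is the covariance of (3) divided by $\mu$. The Brascamp–Lieb inequality gives
$$0\preceq\nabla^2m_\chi\preceq I/\gamma.\tag{8}$$

(a) Write $\bar v=\bar v_\chi(z)$. By (8), the function $z'\mapsto m_\chi(z')-\|z'-\hat w\|^2/(2\gamma)$ is concave, and its gradient vanishes at $z$. Hence $h_\chi(\hat w)=m_\chi(z)-\frac\gamma2\|\bar v\|^2$, which is the claimed equality.

For general $w$, choose $z'=w+\gamma\bar v$ in the supremum defining $h_\chi(w)$. Convexity of $m_\chi$ gives
$$h_\chi(w)\ge m_\chi(z)+\langle\bar v,w-\hat w\rangle-\tfrac\gamma2\|\bar v\|^2.$$
Adding $\|w-z\|^2/(2\gamma)=\|w-\hat w-\gamma\bar v\|^2/(2\gamma)$ proves (a).

(b) Monotonicity follows from the definitions. For the initial model, $m_\chi(z)=\|z-w^1\|^2/(2\gamma)$, so $h_\chi(w^1)=0$.

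(c) Fix $v_0$, and let $v\sim\mathcal N(v_0,\theta^2(\mu/\gamma)I)$. The relative entropy of this law with respect to $\mathcal N(0,(\mu/\gamma)I)$ is at most $\gamma\|v_0\|^2/(2\mu)+d\log(1/\theta)$. A change of measure and Jensen's inequality give
$$m_\chi(z)\ge\langle v_0,z\rangle-\mathbb E\chi(v)-\tfrac\gamma2\|v_0\|^2-d\mu\log(1/\theta).$$
The function $\chi-\langle w^1,\cdot\rangle$ is $D$-Lipschitz, so $\mathbb E\chi(v)\le h^*(v_0)+\theta D\sqrt{d\mu/\gamma}$. Choosing $z=w+\gamma v_0$ yields
$$h_\chi(w)\ge\langle v_0,w\rangle-h^*(v_0)-\theta D\sqrt{d\mu/\gamma}-d\mu\log(1/\theta).$$
Take the supremum over $v_0$ and use $h^{**}=h$. ∎

## B Proof of Lemma 2

Let $v_0=\tilde v+p$ and $c(v)=\chi(v_0)+\langle y,v-v_0\rangle$. The optimality condition for $y$ says that $v_0\in\partial h(y)$, so $y\in\partial h^*(v_0)$. Therefore
$$c(v)\le h^*(v_0)+\langle y,v-v_0\rangle\le h^*(v),$$
and $\chi'=\max\{\chi,c\}$ is a model.

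Write $\bar v=\bar v_\chi(z)$, $\hat w=z-\gamma\bar v$ and $a=\tilde v-\bar v$. Then $y-\hat w=-(p+\gamma a)$ and $\bar v-v_0=-(p+a)$. Since $\|a\|\le\|p\|/4$ and $\gamma\le1$,
$$\langle y-\hat w,\bar v-v_0\rangle\ge\tfrac12\|p\|^2,\qquad\|y-\hat w\|\le\tfrac54\|p\|.\tag{9}$$

**Depth of the cut.** Expectations below are under (3). Integration by parts gives
$$\mathbb E\langle\nabla\chi(v)+\gamma v-z,\ v-v_0\rangle=d\mu.$$
We also have $\chi(v)-\chi(v_0)\le\langle\nabla\chi(v),v-v_0\rangle$ almost everywhere, and $\mathbb E\langle v,v-v_0\rangle\ge\langle\bar v,\bar v-v_0\rangle$. Hence
$$\mathbb E\chi(v)\le\chi(v_0)+\langle\hat w,\bar v-v_0\rangle+d\mu.$$
Together with (9) and $d\mu\le\|p\|^2/12$, this gives
$$c(\bar v)-\mathbb E\chi(v)\ge\tfrac5{12}\|p\|^2\ge\mu.\tag{10}$$

**First bound.** Let $\tau=\chi(v)+\mu X$, where $X$ is an independent standard exponential variable. The pair $(v,\tau)$ has density proportional to
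$$\exp\big(-(\tau+\tfrac\gamma2\|v\|^2-\langle v,z\rangle)/\mu\big)$$
on the epigraph of $\chi$, and this density is log-concave. By (10), its mean lies in the half-space $\{\tau\le c(v)\}$. Grünbaum's inequality gives
$$e^{(m_{\chi'}(z)-m_\chi(z))/\mu}=\mathbb Ee^{-(c(v)-\chi(v))_+/\mu}=\Pr[\tau>c(v)]\le1-1/e.$$
Thus $m_\chi(z)-m_{\chi'}(z)\ge\mu/3=\eta^2/(36d)$.

**Second bound.** Let $\varphi(r)=\chi(\bar v+r)-\chi(\bar v)-\langle\hat w,r\rangle$. The variable $r=v-\bar v$ has density proportional to $\exp(-(\varphi(r)+\frac\gamma2\|r\|^2)/\mu)$. Put $\kappa=c(\bar v)-\chi(\bar v)$. By (10) and Jensen's inequality, $\kappa\ge\frac5{12}\|p\|^2$.

For $t>0$ we have $\chi'\ge(\chi+tc)/(1+t)$, that is,
$$\chi'(\bar v+r)-\chi(\bar v)-\langle\hat w,r\rangle\ge\frac{\varphi(r)+t\kappa+t\langle y-\hat w,r\rangle}{1+t}.$$
Insert this in the integral defining $m_{\chi'}(z)$, and substitute $r=(1+t)r'$. Convexity and $\varphi(0)=0$ give $\varphi(r)/(1+t)\ge\varphi(r')$, and clearly $\|r\|\ge\|r'\|$. Therefore
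$$e^{(m_{\chi'}(z)-m_\chi(z))/\mu}\le(1+t)^d\,e^{-t\kappa/((1+t)\mu)}\ \mathbb Ee^{-t\langle y-\hat w,v-\bar v\rangle/\mu}.$$
The logarithm of the last expectation, multiplied by $\mu$, equals
$$m_\chi(z-t(y-\hat w))-m_\chi(z)+t\langle\bar v,y-\hat w\rangle.$$
By (8), this is at most $t^2\|y-\hat w\|^2/(2\gamma)$. Taking $t=\gamma/8$ and using (9),
$$m_\chi(z)-m_{\chi'}(z)\ge\frac\gamma8\Big(\frac89\cdot\frac5{12}-\frac1{12}-\frac{25}{256}\Big)\|p\|^2\ge\frac{\gamma\|p\|^2}{48}.\qquad∎$$

## C Proof of Lemma 3

In iteration $k$, define
$$\hat f_k(w)=f(w^k)+\langle G^k,w-w^k\rangle+L\|w-w^k\|^2,$$
$$Q_k(x,w,\chi)=\hat f_k(w)+g(x)+\frac{\|x-w\|^2}{2\lambda}+h_\chi(w).$$
Up to terms involving neither $w$ nor $\chi$, the function $Q_k$ equals $h_\chi(w)+\|w-z\|^2/(2\gamma)$. By Property 1(a), its minimizer in $w$ is $\hat w=z-\gamma\bar v_\chi(z)$. Moreover,
$$\|\hat w-\tilde w\|\le\gamma\eta/4\le\delta:=\eta/(12L).$$

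We follow the triple $(x,\hat w,\chi)$, beginning with $\hat w=w^1$. An *event* is the start of an iteration, a move or a cut. After each event, $\hat w$ is reset to the current minimizer. Let $s$ be the decrease of $Q_k$ during an event, including the reset, and let $S$ be the sum of these decreases so far.

**Single events.** In a move, $x^+$ minimizes $g+(\|\cdot-\tilde w\|^2+\|\cdot-x\|^2)/(2\lambda)$. Comparing with $x$, and using $\|\hat w-\tilde w\|\le\|x^+-x\|/4$, we get
$$Q_k(x,\hat w,\chi)-Q_k(x^+,\hat w,\chi)\ge\frac{\|x^+-x\|^2}{2\lambda}-\frac{\|\hat w-\tilde w\|\,\|x^+-x\|}\lambda\ge\frac{\lambda\eta^2}4.$$
In a cut, $z$ is unchanged and $s=m_\chi(z)-m_{\chi'}(z)$. By Lemma 2,
$$s\ge\frac{\lambda\eta^2}4\ \text{ for a move},\qquad s\ge\max\Big\{\frac{\eta^2}{36d},\frac{\gamma\|p\|^2}{48}\Big\}\ \text{ for a cut}.\tag{11}$$

No event increases $Q_k$ before the reset; for cuts this is Property 1(b). Property 1(a) then shows that the reset displaces $\hat w$ by at most $\sqrt{2\gamma s}$. For moves and cuts, $s\ge\gamma\eta^2/48$, so this displacement is at most $10s/\eta$. At the start of an iteration it is at most $s/\eta+\gamma\eta/2$.

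By (9) and (11), the slope $y$ added by a cut lies within $60s/(\gamma\eta)$ of the preceding $\hat w$. During iteration $k$, all slopes therefore lie within
$$D=\frac{70S}{\gamma\eta}+\frac{k\gamma\eta}2$$
of $w^1$. Apply Property 1(c) with $\theta=\gamma^{3/2}/50$, and use $\gamma^2\le1/(3L)$. This gives
$$h_\chi\ge h-\frac S2-\frac{k\eta^2}{1000L}-\eta^2\log\frac2\gamma.\tag{12}$$

**Summation.** Let
$$\Psi=f(\hat w)+g(x)+\frac{\|x-\hat w\|^2}{2\lambda}+h_\chi(\hat w).$$
Initially $\Psi=\Phi(w^1)$. Just before iteration $k$ we have $\|\hat w-w^k\|\le\delta$, so smoothness gives
$$\hat f_k(\hat w)-f(\hat w)\le\|e_k\|\delta+\tfrac32L\delta^2\le\frac{\|e_k\|^2}{2L}+2L\delta^2.$$
At any time during the iteration,
$$f(\hat w)-\hat f_k(\hat w)\le\|e_k\|\,\|\hat w-w^k\|-\tfrac L2\|\hat w-w^k\|^2\le\frac{\|e_k\|^2}L-\tfrac L4\|\hat w-w^k\|^2.$$
At its end, $\|\hat w-w^k\|^2\ge\frac12\|w^{k+1}-w^k\|^2-\delta^2$. Since $\frac94L\delta^2=\eta^2/(64L)$, after iteration $k$ we have
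$$\Psi\le\Phi(w^1)-S-\frac L8\sum_{i\le k}\|w^{i+1}-w^i\|^2+\frac3{2L}\sum_{i\le k}\|e_i\|^2+\frac{k\eta^2}{64L}.$$

To bound $\Psi$ from below, use (12) and $g(x)+\|x-\hat w\|^2/(4\lambda)\ge e_{2\lambda}g(\hat w)$. With (5), we obtain
$$\frac S2+\frac L8\sum_{i\le k}\|w^{i+1}-w^i\|^2+\frac{\|x-\hat w\|^2}{4\lambda}\le\tilde\Delta+\frac3{2L}\sum_{i\le k}\|e_i\|^2+\frac{k\eta^2}{50L}.\tag{13}$$
The same inequality holds after every event of iteration $k$ if the term $\|w^{k+1}-w^k\|^2$ is omitted. Thus $S$ stays bounded during the iteration, and (11) forces the iteration to terminate.

The right side of (13) is at most $B$, which gives (a). Part (b) follows from $S\le2B$, (11) and $\gamma\ge\lambda/3$.

For (c), note that $h_\chi(\hat w)$ is finite, so $\hat w\in\operatorname{dom}h$ by (12). Also $\|w^{k+1}-\hat w\|\le\lambda\eta/4$, $\|\bar w^k-x\|\le\lambda\eta$ and $\|x-\hat w\|\le2\sqrt{\lambda B}$. Both claims follow. ∎

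## D Proof of Property 4

Consider the last pass through steps 2–4 of iteration $k$. The optimality condition of step 3 and the definition of $\tilde w$ give
$$u:=\frac{x+\tilde w-2x^+}\lambda\in\partial g(x^+),\qquad G^k+2L(\tilde w-w^k)+\frac{\tilde w-x}\lambda+\tilde v=0.$$
Hence $G^k+2L(\tilde w-w^k)+u+\tilde v=2(x-x^+)/\lambda$, which has norm at most $2\eta$. By smoothness,
$$\|\nabla f(x^+)+u+\tilde v\|\le2\eta+\|e_k\|+3L\|\tilde w-w^k\|+L\|x^+-\tilde w\|.$$
Step 4 gives $\|\mathcal P(\tilde w,-\tilde v)\|\le\eta$, so the first claim follows from (2).

If $g$ is $l$-Lipschitz, then $\|u\|\le l$. The second claim follows from $\tilde w-x^+=\lambda u-(x-x^+)$. ∎

## E Proof of Lemma 7

We have $\|e_k\|\le2L\sum_{i<k}\|w^{i+1}-w^i\|$. By (13) and induction, all errors and steps are bounded by deterministic constants. The expectations below are therefore finite.

When $q$ divides $k-1$, we have $e_k=0$. Otherwise $e_k-e_{k-1}$ has conditional mean zero and conditional second moment at most $L^2\|w^k-w^{k-1}\|^2/b$. Summing over each period and applying Lemma 3(a),
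$$Y:=\mathbb E\sum_k\|e_k\|^2\le\frac{L^2q}b\,\mathbb E\sum_k\|w^{k+1}-w^k\|^2\le\frac L3\mathbb EB=\frac{L\tilde\Delta}3+\frac{N\eta^2}{150}+\frac Y2.$$
Since $L\tilde\Delta\le N\eta^2$, it follows that $Y\le N\eta^2$. ∎

## F Proof of Theorem 9

The instance is a binary counter in which each increment requires a hidden key. Keys are revealed one at a time, as in the zero-chains of [20]. Only logarithmically many are stored at once, an idea related to the pebbling arguments in [21]. As in [7], the hidden part is made convex by a quadratic that $f$ cancels. Notation in this section is local.

### F.1 Construction

Let $K\ge2$ and $T=2^K-1$. For $u\in\{1,\dots,T\}$, let $\nu(u)\in\{0,\dots,K-1\}$ be the position of its lowest nonzero bit.

Assign $4KT$ unit vectors in $\mathbb R^{d_0}$, called *candidates*, to each $u$. Choose them so that any two distinct candidates have inner product at most $1/(4K)$ in absolute value. Random sign vectors and Hoeffding's inequality show that $d_0=O(K^3)$ suffices. The *key* $\kappa_u$ is a uniformly random candidate of $u$, chosen independently for each $u$.

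Points are written $x=(x_0,\dots,x_{K-1})\in(\mathbb R^{d_0})^K$, so $d=O(K^4)$.

**The known part.** Let $\mathcal A$ be the compact set of points whose blocks have the form $x_i=s_i\kappa$. Here $0\le s_i\le2+2^{i/2}$, and $\kappa$ is a candidate of some $u_i$ with $\nu(u_i)=i$.

Set $a_0=0$ and $a_{i+1}=2a_i+38(1+2^{i/2})$. Summing a geometric series gives $a_i\le103\cdot2^i$. On $\mathcal A$, define
$$\alpha_i=2^{-i}(s_i-2)_+^2\in[0,1],\qquad r_i=a_i\alpha_i+19s_i+19(s_i-2)_+.$$
Since $r_i\le a_{i+1}-a_i$, we have $\sum_{k<i}r_k\le a_i$. Let
$$\beta_k(u)=\begin{cases}1-\alpha_k&\text{if bit $k$ of $u$ is }0,\\ \alpha_k&\text{if bit $k$ of $u$ is $1$ and }u_k=2^k\lfloor u/2^k\rfloor,\\ 0&\text{otherwise,}\end{cases}$$
and let $H_i(t)=412\int_0^{t_+}\min\{\tau,1+2^{i/2}\}\,d\tau$. Define
$$C(x)=\sum_i\Big[21s_i+H_i(s_i-1)-r_i\prod_{k>i}\beta_k(u_i)\Big].$$
When $s_i=0$, this value does not depend on the choice of $u_i$.

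Along a ray of block $i$, the slope of $C$ is $O(2^{i/2})$. Points on different rays are joined through the origin by a path of length at most twice their distance. Hence $C$ is $O(2^{K/2})$-Lipschitz on $\mathcal A$.

**The hidden part.** Put
$$t_u(x)=10\langle\kappa_u,x_{\nu(u)}\rangle-9\|x_{\nu(u)}\|-1.$$
This function is $19$-Lipschitz. On $\mathcal A$, it equals $s_{\nu(u)}-1$ if block $\nu(u)$ points along $\kappa_u$, and it is negative otherwise.

Let $\zeta(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Define the *gates* $\Gamma_1=1$ and $\Gamma_u=\zeta(t_{u-1}-1)$ for $u\ge2$. Let $\psi(0)=0$ and $\psi'(t)=4\min\{1,(3-|t|)_+\}$, so that $|\psi|\le10$. Define
$$U_j(x)=-\sum_{u\le j}\big[H_{\nu(u)}(t_u(x))+\Gamma_u(x)\,\psi(\langle\kappa_u,x_{\nu(u)}\rangle)\big],\qquad U=U_T.$$

In each block, at most one candidate $\kappa$ satisfies $\langle\kappa,x_i\rangle>0.9\|x_i\|$. So only $O(K)$ terms are nonzero near any point. Each term has an $O(1)$-Lipschitz gradient, because $t_u\ge0$ implies
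$$\|x_{\nu(u)}\|\ge1+t_u\qquad\text{and}\qquad\|\nabla^2t_u\|\le9/(1+t_u).$$
Thus there is $\Lambda=\Theta(K)$ such that every $\nabla U_j$ is $(\Lambda/2)$-Lipschitz. Moreover, $U$ is $O(2^{K/2})$-Lipschitz.

Choose $l_0=O(2^{K/2})$ larger than both $\operatorname{Lip}(C)$ and $\operatorname{Lip}(U)+1$, for every choice of keys. Set
$$f_0=-\tfrac\Lambda2\|\cdot\|^2,\qquad g_0(x)=\min_{a\in\mathcal A}\{C(a)+l_0\|x-a\|\},\qquad h_0=U+\tfrac\Lambda2\|\cdot\|^2.$$
The function $h_0$ is convex, and it is the only one that depends on the keys. The sum of the three functions is $W=g_0+U$. It equals $C+U$ on $\mathcal A$, and it satisfies $W(0)=0$ and $\inf W=\min_{\mathcal A}(C+U)\ge-O(2^K)$.

### F.2 Stationarity requires the last key

**Claim.** *If $t_T(x)<1$, then $\operatorname{dist}(0,\partial W(x))\ge1$.*

The set $\{t_T<1\}$ is open. It therefore suffices to find, at each of its points, a unit direction along which $W$ decreases at rate at least $1$. This bounds the norms of Fréchet subgradients from below, and hence those of their limits.

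If $x\notin\mathcal A$, move toward a minimizer $a$ in the definition of $g_0$. Then $g_0$ falls at rate $l_0$, while $U$ rises at rate at most $l_0-1$.

Now let $x\in\mathcal A$. Classify the blocks from the highest index downward. Block $i$ is

- *low* if $s_i<2$;
- *valid* if it points along the key $\kappa_{u_i}$;
- *consistent* if $u_i=2^i+\sum_k2^k$, where the sum runs over the set blocks $k>i$;
- *set* if it is valid and consistent and $s_i=2+2^{i/2}$.

Suppose that all blocks above $i$ are low or set. Then $\prod_{k>i}\beta_k(u_i)$ equals $1$ if block $i$ is consistent, and $0$ otherwise. We estimate the one-sided derivatives of $W$ in $s=s_i$.

The $H_i$ terms cancel if the block is valid, and contribute $412(s-1)_+$ otherwise. At most $K$ of the $\psi$ terms in block $i$ have a nonzero gate. Those belonging to keys other than the current direction therefore contribute at most $1$ in total absolute value.

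A valid block has two more contributions. Its own $\psi$ term gives a value in $[-4,0]$, equal to $-4\Gamma_{u_i}$ when $s<2$. The gate of its successor gives at most $15$ in absolute value, and gives $0$ when $s<2$.

Finally, consider the dependence through $\alpha_i$. If the block is consistent, $\sum_{k<i}r_k\le a_i$ shows that this contribution lies in
$$[-2a_i\alpha_i',\,0]\subseteq[-412(s-2)_+,\,0].$$
If the block is inconsistent, every term containing the factor $\alpha_i$ also contains the zero factor $\prod_{k>i}\beta_k(u_i)$. Only factors $1-\alpha_i$ remain, so the contribution is nonnegative.

The linear terms have slope $21$ for an inconsistent block. For a consistent block they have slope $2$ below $s=2$ and $-17$ above it. Adding the contributions gives four cases.

1. If the block is inconsistent and $s>0$, the left derivative is at least $21-1-4-15=1$.
2. If it is consistent but not valid, and $s>0$, the left derivative is at least $1$. The bound is $2-1$ for $s\le2$, and $-17-1+412$ for $s>2$.
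3. If it is consistent and valid with $2\le s<2+2^{i/2}$, the right derivative is at most $-17+1+15=-1$.
4. If it is consistent and valid with $s<2$, the derivative is within $1$ of $2-4\Gamma_{u_i}$.

If some block is neither low nor set, apply case 1, 2 or 3 to the highest such block.

Otherwise every gate is $0$ or $1$. If some low block has $s_i>0$, then case 1, 2 or 4 supplies the direction.

It remains to treat the case in which all low blocks vanish. Let $j=\sum_{k\text{ set}}2^k$. If $j\ge1$, the lowest set block points along $\kappa_j$, and $t_j\ge2$. Hence $j<T$ and $\Gamma_{j+1}=1$; both statements also hold for $j=0$. Block $\nu(j+1)$ is zero, and the ray $\kappa_{j+1}$ is valid and consistent for it. By case 4, the derivative along this ray is at most $-1$. This proves the claim.

### F.3 A proximal operation reveals $O(K)$ keys

Call a point $x$ *$j$-blind* if $\langle\kappa_u,x_{\nu(u)}\rangle\le0.9\|x_{\nu(u)}\|$ for all $u\ge j$. Then $t_u(x)\le-1$ for these $u$. Consequently, $U=U_j$ on the open ball of radius $1/19$ around $x$.

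The point $\operatorname{prox}_{th_0}(z)$ is the fixed point of the map
$$y\mapsto\frac{z-t\nabla U(y)}{1+t\Lambda},$$
which contracts by a factor of $1/2$. The starting point $z/(1+t\Lambda)$ lies within $\operatorname{Lip}(U)/\Lambda$ of the fixed point. After $J=O(K)$ iterations the error is below $1/19$, uniformly in $z$ and $t$.

Let $Q=\lfloor(T-1)/(J+1)\rfloor$. We simulate up to $Q$ calls of the algorithm, using $J+1$ ticks of a clock for each call. At tick $j$, the simulation examines the current iterate and applies the map with $U_j$ in place of $U$. At the last tick of a call, it instead returns the fixed point of that map. If the algorithm stops within $Q$ calls, its output is examined at one further tick. There are at most $T$ ticks in all.

Suppose that the point examined at tick $j$ is $j$-blind for every $j$. Then the simulation is exact. Indeed, the iterates are the true ones, and the true proximal point lies in a ball on which $U=U_j$. It is therefore also the fixed point returned. Any output examined has $t_T\le-1$.

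The point examined at tick $j$ depends only on $\kappa_1,\dots,\kappa_{j-1}$ and the algorithm's random bits. In each block, at most one candidate could violate blindness. The point thus fails to be $j$-blind with probability at most $K/(4KT)$. A union bound over the ticks gives total failure probability at most $1/4$.

Now suppose that the algorithm makes at most $Q/4$ expected calls on every instance. By Markov's inequality, it exceeds $Q$ calls with probability at most $1/4$. By the claim, its output satisfies $\operatorname{dist}(0,\partial W)\ge1$ with probability at least $1/2$.

### F.4 Scaling

Let $b=10\Lambda\epsilon$. Obtain $f,g,h$ from $f_0,g_0,h_0$ through the transformation $\phi(w)=10\epsilon b\,\phi_0(w/b)$. Then $f=-\frac12\|\cdot\|^2$ and $\nabla h$ is $\frac32$-Lipschitz. The function $g$ is $O(2^{K/2}\epsilon)$-Lipschitz, and $\Delta=O(K2^K\epsilon^2)$.

Take the largest $K$ with $K2^K\le c_0\epsilon^{-2}$. For a small absolute constant $c_0$, the last two quantities are at most $1$, and $Q=\Omega(\epsilon^{-2}/\log^2(1/\epsilon))$.

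If $p=\mathcal P(w,s)$, then $p=s+\nabla h(w-p)$, so $\|s+\nabla h(w)\|\le\frac52\|p\|$. Hence $\operatorname{dist}(0,\partial\Phi(w))\ge10\epsilon$ implies $\operatorname{dist}(0,\mathcal G(w))\ge4\epsilon$.

An algorithm with at most $Q/4$ expected calls therefore has expected residual at least $2\epsilon$ on average over the keys. The same bound holds for some fixed choice of keys. ∎

## G Proof of Property 10

We use a resisting oracle in the manner of [22]. Let $n=d/2$ and $Q=\lfloor(n-5)/4\rfloor$, and write $w=(b,z)\in\mathbb R^n\times\mathbb R^n$. Fix a unit vector $e_0$, let $w^1=0$, and set
$$f(w)=2\epsilon\sqrt n\,\langle e_0,b\rangle,\qquad g(w)=\sqrt{\epsilon^4+\epsilon^2n^2\|b-z\|^2}.$$

Let $k=Q+1$. For orthonormal vectors $e_{-k},\dots,e_{k+1}$, chosen below, define an orthogonal matrix $A$ by
$$Ae_i=e_{i+1}\quad(-k\le i\le k),\qquad Ae_{k+1}=-e_{-k},$$
with $A=I$ on the orthogonal complement. Let $h$ be the indicator of $V=\{z=Ab\}$.

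Telescoping around the cycle gives $2|\langle e_0,b\rangle|\le\sqrt n\,\|b-Ab\|$. Hence $\Phi\ge0$ and $\Delta\le\Phi(0)=\epsilon^2$.

The projection of $(b,z)$ onto $V$ is $\frac12(b+A^Tz,\ Ab+z)$. At query $j$, choose $e_j$ and $e_{-j}$ orthogonal to the earlier vectors $e_i$ and to both components of every query so far, including the current one. The answer then depends only on $e_{-j},\dots,e_j$.

When the algorithm outputs $w$, write $\nabla g(w)=(u,-u)$. Choose the remaining vectors $e_i$ orthogonal to the earlier ones, to all query components, and to $u$. These choices are possible because $n\ge4Q+5$.

Let $s=\nabla f(w)+\nabla g(w)$ and $a=\sum_{|i|\le k}e_i$. Then
$$\langle s,(a,Aa)\rangle=2\epsilon\sqrt n+\langle u,e_{-k}-e_{k+1}\rangle=2\epsilon\sqrt n.$$
The vector $(a,Aa)$ lies in $V$ and has norm at most $\sqrt{2n}$. The vectors $\mathcal P(w,s)$ and $s$ have the same projection onto $V$. Therefore $\|\mathcal P(w,s)\|\ge\sqrt2\,\epsilon>\epsilon$. ∎
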